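# Repeated Active Learning, Balanced Priors, and VC Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Guillory and Bilmes learn an order in which to ask yes/no questions so as to quickly reduce $N$ hypotheses to at most $r$. Their loss converges to within a factor $O(\ln N)$ of the best order. We determine how far this factor can be lowered when answers are noiseless, the hypotheses have VC dimension at most $d$, and targets are drawn independently from priors whose probabilities differ by a factor of at most $\rho$. An efficient online algorithm that knows these parameters achieves the factor
$$O\big(\min\{d,\ln\ln N\}+\ln(\rho r)\big),$$
even with bandit feedback and with hypotheses and priors that change every round. Unless NP has randomized quasi-polynomial time algorithms, this is optimal up to a constant for $d\ge7$ and $\rho r\le N^{1/10}$, even offline. In particular, for identifying a uniform target at a fixed dimension $d$, the factor $O(d)$ is achievable and $\Omega(d)$ is NP-hard. The original algorithm can lose a factor $\Omega(\ln N/\ln\ln N)$ on this task with $d\le8$.

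## 1 Problem

A recommendation site asks each visitor questions in a chosen order, and stops when few products remain consistent with the answers. Guillory and Bilmes [1] treat this as an instance of online submodular set cover. Their analysis uses only the submodularity of each visitor's objective. Their movie experiment has more structure: the target is a uniformly random member of the same set whose members are being eliminated. We ask how much this structure is worth.

Let $V$ be a set of $n$ questions. A *table* $H$ is a multiset of vectors in $\{0,1\}^V$, called hypotheses. We assume $r<|H|\le N$, where $N\ge16$, and that no vector occurs more than $r$ times. The *VC dimension* of $H$ is the size of the largest *shattered* set of questions, meaning one on which every answer pattern occurs. Throughout, $d\ge1$ is an upper bound on it.

A set $S\subseteq V$ divides $H$ into *cells* of hypotheses that agree on $S$. Let $s_h(S)$ be the size of the cell of $h$. We say that $S$ *covers* $h$ if $s_h(S)\le r$. The submodular objective used in [1] is
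$$F_h(S)=\min\Big(\frac{|H|-s_h(S)}{|H|-r},\,1\Big).$$
For a sequence $S\in V^n$ whose first $i$ entries form the set $S_i$, the loss is
$$\ell(h,S)=\min\big(\{n\}\cup\{i:s_h(S_i)\le r\}\big).$$

A prior $p$ on $H$ is *$\rho$-balanced* if $p(h)\le\rho\,p(h')$ for all $h,h'$. In the *offline* problem we are given $H$ and $p$, and we minimize the cost $\mathbb E_{h\sim p}\,\ell(h,S)$.

In the *online* problem an adversary fixes tables $H^1,\dots,H^T$ and $\rho$-balanced priors $p^1,\dots,p^T$ in advance. In round $t$ the learner chooses $S^t$, and a target $h^t\sim p^t$ is drawn independently. With full information the learner then sees $H^t$ and $h^t$. With bandit feedback it sees only $|H^t|$ and the values $F_{h^t}(S^t_i)$. It never sees $p^t$. Its $\alpha$-regret is
$$R_\alpha=\sum_t\ell(h^t,S^t)-\alpha\min_S\sum_t\ell(h^t,S).$$

Our results are stated in terms of
$$\Phi=\min\{d,\ln\ln N\}+\ln(\rho r).$$
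Theorem 1 shows, under the complexity assumption and in the range given in the abstract, that an efficient learner needs $\alpha=\Omega(\Phi)$. Theorem 2 attains $\alpha=O(\Phi)$ with regret of the same order as in [1]. Theorem 3 shows that a better analysis of the algorithm of [1] could not give this factor.

There are two extremes. If $d$, $\rho$ and $r$ are bounded, the factor $O(\ln N)$ improves to a constant. If $r$ is about $N^{1/10}$, then under the same assumption it cannot be improved beyond a constant, even for a uniform prior and dimension 7.

## 2 Background and Related Work

The offline algorithm behind [1] is the adaptive residual rule of Azar and Gamzu [2]. For our objectives it repeatedly selects the question with the largest expected relative gain
$$\delta(h,S,v)=\min\Big(\frac{s_h(S)-s_h(S+v)}{s_h(S)-r},\,1\Big),$$
where $\delta=0$ if $S$ covers $h$. The online algorithm of [1] runs one low-regret subroutine per position and rewards it with $\delta$. It has $\alpha$-regret $O(n^2\sqrt{T\ln n})$ for $\alpha=4(\ln(1/\epsilon)+2)$. Here the smallest nonzero gain $\epsilon$ can be about $1/N$.

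Later work generalizes this guarantee [3, 4], but the best published factor we know for ordering questions is still $O(\ln N)$. Jia et al. [5] obtain it even with noisy answers, and note that it is optimal for unrestricted instances. Comer and Sethi [6] proved NP-completeness for ordering the attributes of a pruned trie to minimize average access time. For *adaptive* decision trees, Li, Liang and Mussmann [7] give a bound with an additive $\ln\rho$ term, and show that this term is needed for polynomially large $\rho$. For ordinary set cover, bounded VC dimension gives a factor logarithmic in the optimum [8], and superconstant hardness persists when sets have small intersections [9].

Our upper bound uses the following result of Haussler, Littlestone and Warmuth.

**Fact 1** ([10]). *For a class of VC dimension at most $d$, there is a rule for predicting the answer to the $i$th of a sequence of i.i.d. questions from the first $i-1$ questions and answers whose error probability is at most $2d/i$, for every target and every question distribution.*

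Comparing this rule with Bayesian prediction is an idea from [11, 12]. The reduction of greedy selection to online prediction follows [13, 1], and sharing one subroutine among many positions appears in [14]. Our recursion over blocks of doubling length follows [3]. What we add is to withhold feedback from the first half of each block, which lets Fact 1 replace the logarithm in the analysis.

Our lower bounds start from label cover. An instance is a bipartite graph with left labels $\Sigma'$, right labels $\Sigma$, and a map $\pi_e:\Sigma'\to\Sigma$ for each edge $e$. A labeling satisfies $e$ if $\pi_e$ sends its left label to its right label.

**Fact 2** (PCP theorem and parallel repetition [15, 16]). *There is a constant $C$ such that, for every integer $q\ge2$, a 3SAT formula of size $\nu$ can be converted in time $\nu^{O(\log q)}$ into a label cover instance on a simple $\Delta$-regular graph with $\Delta,|\Sigma|,|\Sigma'|\le q^C$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise every labeling satisfies less than a $1/(8q^2)$ fraction.*

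To get equal degrees on the two sides, take three copies of each clause and five of each variable in Feige's 3SAT-5 game before repeating it. We combine Fact 2 with the complementary sets of Lund and Yannakakis [17], adding a property that controls the VC dimension. Our second reduction also uses random copying and sparsification, in the spirit of [18].

## 3 Offline Analysis

We give one reduction for each term of $\Phi$. Fix an instance from Fact 2 with $q\ge q_0$, a large absolute constant, so that $\Delta,|\Sigma|\le2^q$. Let $W$ be its number of vertices, and put $L=2\cdot4^q$.

Call a list of sets *irredundant* if each has a private point, one that lies in no other set of the list.

**Lemma 1.** *There are partitions $[L]=B(b,0)\cup B(b,1)$ into equal halves, one for each $b\in\Sigma$, such that*

1. *no $q$ or fewer of these halves with distinct labels $b$ have union $[L]$;*
2. *no list of $4q$ of these halves is irredundant.*

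*A random construction succeeds with probability at least $0.99$.*

*Proof.* Draw $4^q$ independent uniform vectors in $\{0,1\}^\Sigma$, add their complements, and index the resulting list by $[L]$. Let $B(b,\sigma)$ index the vectors whose coordinate $b$ equals $\sigma$.

A fixed family as in (1) has union $[L]$ with probability at most $(1-2^{-q})^{4^q}\le\exp(-2^q)$. There are at most $2^{q(q+1)}$ nonempty such families.

An irredundant list of $4q$ halves contains neither a repeated half nor two complementary halves, so its labels are distinct. The complement of a private point lies in $4q-1$ of the sets, so the private points come from $4q$ different draws. Each has a prescribed pattern on $4q$ coordinates. The probability that (2) fails is therefore at most
$$\big(2^{q+1}\cdot L\cdot2^{-4q}\big)^{4q}=2^{4q(2-q)}.$$
Both failure probabilities tend to zero with $q$. $\square$

A *pair* $(u,a)$ is a vertex together with one of its labels. For an edge $e=(u,u')$ with $u$ on the left, define
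$$B_e(u,a)=B(\pi_e(a),0),\qquad B_e(u',b)=B(b,1).$$
Two pairs that satisfy $e$ have complementary sets. Both reductions use the next lemma for soundness.

**Lemma 2.** *Suppose the formula is unsatisfiable, and let numbers $\mu(u,a)\in[0,1]$ have sum at most $qW/16$. Draw a uniform edge $e$, and then a random set $Z$ of pairs at its endpoints. Suppose that, given $e$, each such pair $(u,a)$ belongs to $Z$ with probability $\mu(u,a)$, and any two pairs that satisfy $e$ belong to $Z$ independently. Then*
$$\Pr\Big[\bigcup_{(u,a)\in Z}B_e(u,a)=[L]\Big]<\frac38 .$$

*Proof.* Let $\mu(u)=\sum_a\mu(u,a)$. By regularity, $\mathbb E|Z|=\mathbb E[\mu(u)+\mu(u')]\le q/8$. So each of the events $|Z|>q$ and $\mu(u)+\mu(u')>q$ has probability at most $1/8$.

If $|Z|\le q$ and the union is $[L]$, then Lemma 1(1) shows that $Z$ contains two pairs satisfying $e$. Given $e$, this has probability at most $\sum_a\mu(u,a)\mu(u',\pi_e(a))$.

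Now label the vertices independently, with probabilities proportional to $\mu(u,\cdot)$, and arbitrarily where $\mu(u)=0$. When $\mu(u)+\mu(u')\le q$, the last sum is at most $q^2$ times the probability that this labeling satisfies $e$. By Fact 2, such edges contribute less than $1/8$ in total. $\square$

We also use a simple observation. If every set of at most $k$ questions leaves the target uncovered with probability at least $\beta>0$, then $k<n$, and so every sequence has cost at least $\beta k$.

In the first reduction, a target has $L=2^{\Theta(q)}$ coordinates, all of which must be learned. A positive answer reveals half of them at once. Lemma 1(2) keeps the dimension proportional to $q$.

**Lemma 3.** *From the partitions of Lemma 1, one can construct a table of distinct hypotheses with VC dimension less than $40q$, in time $\nu^{O(\log q)}2^{O(8^q)}$. For a known integer $K$, with the uniform prior and $r=1$, its optimal cost is at most $WK$ if the formula is satisfiable and at least $qWK/32$ otherwise.*

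*Proof.* The hypotheses are all $(e,x)$ with $e$ an edge and $x\in[8L]^L$. There is a question $(u,a,y)$ for every pair $(u,a)$ and every $y\in[8L]^{L/2}$. Its answer is yes exactly when $u$ is an endpoint of $e$ and the restriction of $x$ to $B_e(u,a)$, read in increasing order, equals $y$. Let $K=(8L)^{L/2}$. The time bound follows from $(8L)^L\le2^{8^q}$.

*Completeness.* Fix a labeling that satisfies $e$, and ask all $WK$ questions that use its labels. Every hypothesis gives exactly two positive answers, one at each endpoint of its edge. For $(e,x)$ these determine $e$ and two complementary halves of $x$. Every single edge can be satisfied, so all hypotheses are distinct. If one labeling satisfies every edge, its $WK$ questions identify every hypothesis.

*Soundness.* Take a set $A$ of at most $qWK/16$ questions. Say that coordinate $i$ of $(e,x)$ is *revealed* if some $(u,a,y)\in A$ is answered yes and $i\in B_e(u,a)$.

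Let $\mu(u,a)$ be the fraction of $y$ with $(u,a,y)\in A$. For a uniform hypothesis, let $Z$ consist of the pairs that have a positively answered question in $A$. Restrictions of $x$ to complementary sets are independent and uniform, so Lemma 2 applies. All coordinates are revealed with probability less than $3/8$.

Next fix $e$, $i$ and all coordinates other than $i$. Among these $8L$ hypotheses, any two for which $i$ is unrevealed agree on $A$. So at most one of them is identified without $i$ being revealed. Summing over $i$, the probability of identification with some coordinate unrevealed is at most $1/8$. Hence $A$ identifies fewer than half of the hypotheses, and the cost bound follows.

*Dimension.* Suppose $40q$ questions are shattered. Some hypothesis answers yes to all of them, so they involve at most two vertices. Choose $20q$ of them at one vertex $u$.

Fix an edge $e$ at $u$. We claim that the hypotheses $(e,\cdot)$ cannot shatter $4q$ of these questions. Otherwise, let $x$ answer yes to all $4q$, and let $x^k$ answer no to the $k$th only. Then $x$ and $x^k$ differ somewhere in the $k$th set $B_e(u,a)$ and agree on all the other sets. The list of sets is thus irredundant, contrary to Lemma 1(2).

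By the Sauer–Shelah lemma, each edge at $u$ supplies at most $\sum_{i\le4q}\binom{20q}{i}\le14^{4q}$ answer patterns. All other edges supply only the all-no pattern. The total is at most $1+2^q14^{4q}<2^{20q}$, a contradiction. $\square$

The second reduction shows that $\ln(\rho r)$ is needed even at constant dimension.

**Lemma 4.** *Let $\rho,r$ be positive integers with $\kappa=\rho r\ge4L$. From the partitions of Lemma 1, one can randomly construct a table of at most $\kappa^5\nu^{O(\log q)}$ hypotheses and a $\rho$-balanced prior, in time polynomial in this bound. For a known integer $K$, the following holds with probability at least $0.97$. The VC dimension is at most 7, and the optimal cost is at most $2WK$ if the formula is satisfiable and at least $qWK/64$ otherwise.*

*Proof.* Let $P$ be the number of pairs, and put $K=100\kappa^2P^5$. The hypotheses form $K^2$ groups indexed by $[K]^2$. There are $2K$ *group questions*, each testing one value of one index. There is also a *pair question* $(u,a,y)$ for every pair and every $y\in[K]$.

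Each group has $r$ identical *heavy* hypotheses of weight $\rho$, which answer no to all pair questions. It also has $\kappa$ *light* hypotheses of weight 1, generated independently as follows.

- Draw a uniform edge $e$ and a uniform $i\in[L]$.
- Draw independent uniform values $y(u,a)\in[K]$ for the pairs at the endpoints of $e$.
- Answer yes to $(u,a,y(u,a))$ when $i\in B_e(u,a)$, and no to all other pair questions.

If light hypotheses in a group coincide, keep just one, with weight 1. Every light hypothesis answers yes to some pair question, so no vector occurs more than $r$ times. The prior is proportional to weight, and the total weight lies between $\kappa K^2$ and $2\kappa K^2$.

*Dimension.* Two light hypotheses share five positive pair questions with probability at most $(P/K)^5$. By a union bound, this happens somewhere with probability at most $\kappa^2K^4(P/K)^5=0.01$. Otherwise, distinct vectors share at most six positive answers, group questions included. Shattering eight questions would require two distinct vectors that share seven.

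*Completeness.* Ask the group questions, and then the $WK$ pair questions of a satisfying labeling. Each light hypothesis answers yes to exactly one of these pair questions, and its value $y$ is uniform. So all heavy hypotheses are covered, and each light one is uncovered with probability at most $\kappa/K$.

By Markov's inequality, with probability at least $0.99$ the uncovered prior mass is at most $100\kappa/K$. This mass pays at most $n=(P+2)K$. The cost is thus at most
$$(W+2)K+100\kappa(P+2)\le2WK.$$

*Soundness.* Fix a set $A$ of at most $qWK/16$ pair questions. Apply Lemma 2, with $\mu$ as in the previous proof, to
$$Z=\{(u,a):(u,a,y(u,a))\in A\}.$$
Since $i$ is independent of $e$ and $Z$, a light hypothesis answers no to all of $A$ with probability at least $1/(2L)$. So each group independently contains such a hypothesis with probability at least $1-\exp(-2)>3/4$.

By Hoeffding's inequality and a union bound over $A$, at least half of the groups do so for every $A$, except with probability $2^{PK}\exp(-K^2/8)<0.01$. In those groups the heavy hypotheses are not covered by $A$, even together with all the group questions. They have prior mass at least $1/4$, which gives the cost bound. $\square$

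**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $d\ge7$ and $\rho,r\ge1$ be integer functions of $N$, computable in time $\mathrm{poly}(N)$, with $\rho r\le N^{1/10}$ for large $N$. Suppose that a randomized algorithm achieves either of the following for all large $N$:*

- *offline, expected cost at most $c\,\Phi$ times the optimum, in time $\mathrm{poly}(n,N)$;*
- *online with full information, $\mathbb E[R_{c\Phi}]\le\mathrm{poly}(n,N)\,T^{1-\Omega(1)}$, in time $\mathrm{poly}(n,N,T)$.*

*Then 3SAT has a bounded-error algorithm running in time $\nu^{O(\log\nu)}$. If $d,\rho,r$ are constants, then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Moreover, for $\rho=r=1$ and every sufficiently large fixed $d$, offline approximation within $cd$ is NP-hard.*

*Proof.* An online algorithm yields an offline one. Run it on independent targets from the given table and prior, and output the sequence from a uniformly random round. The optimum is at least 1, so for polynomially large $T$ the expected factor is at most $2c\Phi$. It therefore suffices to treat an offline algorithm with factor $2c\Phi$.

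Given a large formula, let $N=2^{\lceil\log_2^2\nu\rceil}$ and $q=\max(q_1,q_2)$, where
$$q_1=\Big\lfloor\min\Big\{\frac d{40},\frac{\log_2\log_2N}4\Big\}\Big\rfloor,\qquad q_2=\Big\lfloor\log_4\frac{\rho r}8\Big\rfloor .$$
Then $\Phi=O(q+1)$. Choose $c$ so small that $2c\Phi<1$ whenever $q<q_0$, and $20c\Phi<q/128$ whenever $q\ge q_0$. No algorithm has a factor below 1, so $q\ge q_0$.

If $q=q_1$, use Lemma 3 and repeat each hypothesis $r$ times. Covering then coincides with identification in the original table. Otherwise use Lemma 4. We have $\nu^{O(\log q)}=N^{o(1)}$ and $8^{q_1}\le(\log_2N)^{3/4}$. So in both cases the table has at most $N$ hypotheses and is built in time $\mathrm{poly}(N)$.

The construction succeeds with probability at least $0.96$, and its two cost bounds differ by a factor of at least $q/128$. Run the algorithm up to its time bound and compute the cost of its output exactly. Accept if this is below the bound for unsatisfiable formulas. When the construction succeeds, an unsatisfiable formula is never accepted. By Markov's inequality, a satisfiable one is accepted with probability at least $0.9$.

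For constant parameters, $q$ is constant, and a sufficiently large polynomial in $\nu$ can serve as $N$. For the last claim, take $q=\lfloor d/40\rfloor$ and find the partitions of Lemma 1 by exhaustive search. Lemma 3 is then a deterministic polynomial time reduction. $\square$

## 4 Online Analysis

We now match the lower bound. Call a gain function $g(h,S,v)\in[0,1]$ *$\Gamma$-admissible* if it has two properties for every allowed table and prior, with $h\sim p$.

*Progress.* For all $S,A\subseteq V$,
$$\sum_{v\in A}\mathbb E\,g(h,S,v)\ge\tfrac12\Pr[s_h(S)>r]-\Pr[s_h(A)>r].\tag{1}$$

*Budget.* For every $S$, every $m\ge1$, and i.i.d. questions $v_1,\dots,v_{2m}$ independent of $h$,
$$\mathbb E\sum_{i=m+1}^{2m}g\big(h,S\cup\{v_1,\dots,v_{i-1}\},v_i\big)\le\Gamma\Pr[s_h(S)>r].\tag{2}$$

The sum in (2) omits the first $m$ questions. This is what makes a bound independent of $N$ possible.

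We need one elementary estimate. For a nonincreasing real sequence $(z_i)$ and $Z\ge1$,
$$\sum_{i:\,1\le z_{i-1}\le Z}\min\big(1,\,1-z_i/z_{i-1}\big)\le1+\ln Z.\tag{3}$$
Indeed, the last term is at most 1, and each earlier term is at most $\ln(z_{i-1}/z_i)$.

**Lemma 5.** *The relative gain $\delta$ is admissible with $\Gamma=1+\ln r+9d+4\ln\rho$.*

*Proof.* Suppose that $A$ covers $h$ and $S$ does not. Then the questions of $A$ together eliminate at least $s_h(S)-r$ members of the cell of $h$. Hence $\sum_{v\in A}\delta(h,S,v)\ge1$, which gives (1).

For (2), condition on the cell $C$ of $S$ that contains $h$. Cells of size at most $r$ contribute nothing, so assume $|C|>r$. Let $s_i$ be the size of the cell of $h$ after $v_1,\dots,v_i$ are added. By (3) with $z_i=s_i-r$, the steps with $s_{i-1}\le2r$ contribute at most $1+\ln r$. Every other step contributes at most $2(1-s_i/s_{i-1})$.

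Given the first $i$ questions and the first $i-1$ answers, let $a_i$ be the probability that the $i$th answer is yes. Let $b_i$ be the same probability computed under the uniform prior on $C$. The conditional mean of $1-s_i/s_{i-1}$ is then $a_i(1-b_i)+(1-a_i)b_i$.

Write $\mathrm{kl}$ for binary relative entropy. It dominates squared Hellinger distance, so
$$b\le2a+2(\sqrt a-\sqrt b)^2\le2a+2\,\mathrm{kl}(a,b).$$
Using this and the symmetry between yes and no,
$$a(1-b)+(1-a)b\le3\min(a,1-a)+2\,\mathrm{kl}(a,b).$$

The quantity $\mathbb E\min(a_i,1-a_i)$ is the Bayes error for predicting the $i$th answer. It is at most the error of the rule in Fact 1, so its sum over $m<i\le2m$ is at most $2d\ln2$.

For fixed questions, the chain rule shows that $\sum_{i\le2m}\mathbb E\,\mathrm{kl}(a_i,b_i)$ is the relative entropy between the laws of the answer string under the two priors. This is at most the relative entropy between the priors themselves. That is at most $\ln\rho$, because $p(h\mid C)\le\rho/|C|$.

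The total is at most $1+\ln r+2(6d\ln2+2\ln\rho)\le\Gamma$. $\square$

When $d$ exceeds $\ln\ln N$, we measure progress in large cells on a logarithmic scale. Put $\lambda=2\rho r$ and define
$$\delta'(h,S,v)=\begin{cases}\min\Big(\dfrac{\ln\big(s_h(S)/s_h(S+v)\big)}{\ln\big(s_h(S)/\lambda\big)},\,1\Big)&\text{if }s_h(S)>3\lambda,\\[2mm]\delta(h,S,v)&\text{otherwise.}\end{cases}$$

**Lemma 6.** *The gain $\delta'$ is admissible with $\Gamma=2+\ln(3\lambda)+\ln\ln N$.*

*Proof.* For (2), apply (3) with $z_i=\ln(s_i/\lambda)$ to the steps in the first case, and with $z_i=s_i-r$ to the others.

For (1), consider a cell $C$ of $S$ of size $s>r$. Call $h\in C$ *exceptional* if $A$ covers $h$ but $\sum_{v\in A}\delta'(h,S,v)<1$. It suffices to show that exceptional hypotheses have mass at most $p(C)/2$. If $s\le3\lambda$, there are none, as in Lemma 5.

Otherwise an exceptional $h$ satisfies
$$\prod_{v\in A}\frac{s_h(S+v)}s>\frac\lambda s .$$
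The left side is the probability of the answer pattern of $h$ under the product distribution on $\{0,1\}^A$ whose marginals are those of a uniform member of $C$. At most $s/\lambda$ patterns can be this likely. Each is shared by at most $r$ hypotheses that $A$ covers. So there are at most $s/(2\rho)$ exceptional hypotheses, and each has mass at most $\rho\,p(C)/s$. $\square$

Let $g$ be whichever of $\delta,\delta'$ has the smaller $\Gamma$, and round $\Gamma$ up to an integer. Then $\Gamma=O(\Phi)$.

---

**Algorithm 1** Online Block Residual

1. Divide the $n$ positions into consecutive blocks $j=0,1,\dots$ of length $2m_j$, where $m_j=8\Gamma2^j$. Let $J$ be the number of complete blocks. Block $J$ consists of the leftover positions.
2. For each $j<J$, start an online prediction algorithm $E_j$ with action set $V$.
3. In round $t$, fill each block $j<J$ with independent draws from the current distribution of $E_j$. Fill block $J$ arbitrarily, and play the resulting sequence $S^t$.
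4. For each $j<J$, pick a uniform position $i$ in the second half of block $j$. Treat the question at position $i$ as the action of $E_j$, and give $E_j$ the rewards $v\mapsto g(h^t,S^t_{i-1},v)$.

---

Given the past, the action of $E_j$ is independent of its reward vector. The reward of that action can be computed from bandit feedback. We may therefore use Hedge [19] with full information and Exp3 [20] with bandit feedback. Their expected regret against each fixed action is at most $R=\sqrt{T\ln n}$ and $R=\sqrt{2nT\ln n}$ respectively, even when rewards depend on the past (see [21, Theorem 3.1] for Exp3).

**Theorem 2.** *Given $d,\rho,r,N$ and $T$, Algorithm 1 runs in polynomial time. For $\alpha=512\Gamma=O(\Phi)$, it has $\mathbb E[R_\alpha]=O(n^2\sqrt{T\ln n})$ with full information and $\mathbb E[R_\alpha]=O(n^2\sqrt{nT\ln n})$ with bandit feedback.*

*Proof.* Let $\Lambda(S)=\sum_t\ell(h^t,S)$. Let $S^*$ minimize $\mathbb E\Lambda(S)$, and call the minimum $\mathrm{OPT}$. Let $U_j$ be the expected number of rounds whose target is uncovered at the start of block $j$, so $U_0=T$. Put $U_j^*=\sum_t\Pr[\ell(h^t,S^*)>2^j]$.

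Fix $j<J$. Since $h^t$ is independent of $S^t$, we may apply (1) and (2) conditionally in each round. By (2), the expected total reward of $E_j$ is at most $\Gamma U_j/m_j$. So every fixed question has expected total reward at most $\Gamma U_j/m_j+R$.

Sum this bound over the first $2^j$ questions of $S^*$ and apply (1). A target that is uncovered after the block is uncovered throughout it, so
$$\tfrac12U_{j+1}-U_j^*\le\tfrac18U_j+2^jR.$$
Let $X=\sum_{j=0}^J2^jU_j$. Multiplying by $2^{j+2}$ and summing over $j<J$ gives
$$X\le T+4\sum_{j<J}2^jU_j^*+\frac X2+R\sum_{j<J}4^{j+1}.$$

For every integer $\ell\ge1$ we have $1+4\sum_{j:2^j<\ell}2^j\le8\ell$. So the first two terms total at most $8\,\mathrm{OPT}$. The complete blocks fit in $n$ positions, so $\sum_{j<J}4^{j+1}\le(n/8\Gamma)^2$. The expected loss of the algorithm is therefore at most
$$\sum_{j=0}^J2m_jU_j=16\Gamma X\le256\,\Gamma\cdot\mathrm{OPT}+n^2R.\tag{4}$$

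It remains to compare OPT with the best sequence in hindsight. The targets are independent, and $\exp(-x)\le1-x/2$ on $[0,1]$. Hence, for each $S$,
$$\mathbb E\exp\big((\tfrac12\mathbb E\Lambda(S)-\Lambda(S))/n\big)\le1.$$
Summing over the $n^n$ sequences and applying Jensen's inequality gives
$$\mathrm{OPT}\le2\,\mathbb E\min_S\Lambda(S)+2n^2\ln n.$$

If $\alpha\ge n$, then $R_\alpha\le0$. Otherwise (4) gives $\mathbb E[R_\alpha]\le n^2R+n^3\ln n$. We also have $R_\alpha\le nT$ and $\min(nT,n^3\ln n)\le n^2\sqrt{T\ln n}$. Together these give $\mathbb E[R_\alpha]\le n^2R+n^2\sqrt{T\ln n}$. $\square$

## 5 Synthetic Example

We give a geometric example on which Theorem 2 yields a constant factor and the adaptive residual rule does not.

**Theorem 3.** *For infinitely many $N$ there is a table of $N$ hypotheses with VC dimension at most 8 on which, with $\rho=r=1$, the adaptive residual rule costs $\Omega(\ln N/\ln\ln N)$ times the optimum, however ties are broken. There is also an i.i.d. sequence of tables with these parameters on which the online algorithm of [1] loses such a factor as $T\to\infty$, for any subroutines with expected regret $o(T)$.*

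*Proof.* Let $k\ge2$, $b=4k$ and $M=(2k)!\,b^{k-1}$. The hypotheses are the points of a grid with $M$ rows and $b^k$ columns. Thus $\ln N=\Theta(k\ln k)$.

For each level $j=1,\dots,k$, tile the grid by aligned rectangles of height $(2k-j)b^{j-1}$ and width $b^{k-j}$. A tile of level $j$ has area $A_j=(2k-j)b^{k-1}$. Every level has at least $2M$ tiles, and level $k$ has $4M$.

The questions test membership in a tile or in a row. Nine axis-parallel rectangles produce at most $19^2<2^9$ answer patterns, so the dimension is at most 8. The rows and the tiles of level $k$ identify every point, so the optimum is at most $5M$.

Suppose a question splits a cell into $x\ge1$ positive and $y\ge1$ negative hypotheses. The sum of $\delta$ over that cell is $2xy/(x+y-1)$, which lies between $2xy/(x+y)$ and $2x$. In particular, a tile of level $j$ always has total gain at most $2A_j$.

Group the tiles of level $j<k$ into *families* of $b$ horizontally adjacent tiles, each spanning an aligned interval of $b^{k-j+1}$ columns. Suppose that no tile of a level above $j$ has been chosen, and that some family of level $j$ has at least $2k$ unchosen tiles. Take one of them.

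Each point of this tile agrees, on every chosen question, with its horizontal translates in the other unchosen tiles of the family. So the tile contains at most a $1/(2k)$ fraction of any cell. Its total gain is therefore at least
$$2A_j\Big(1-\frac1{2k}\Big)>2A_{j+1}.$$
The rule thus cannot choose a tile of a level above $j$ at this step.

It follows that the rule chooses at least half of the tiles of every level $j<k$ before its first tile of level $k$. No point is identified until then. The cost is at least $(k-1)M$, and the ratio is at least $(k-1)/5$.

For the online claim, fix distinct positive numbers $\eta_v$, $v\in V$, with sum at most $1/n$. In each round, with probability $\eta_v$, use a table of two hypotheses that differ only on $v$. With the remaining probability use the grid. For small enough $\eta_v$, this breaks all ties among unchosen questions and preserves all strict comparisons. So the mixture has a unique greedy sequence, and that sequence is greedy for the grid.

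We show by induction on $i$ that the online algorithm matches this sequence at position $i$ in all but $o(T)$ rounds, in expectation. Suppose this holds for the earlier positions. Then, outside $o(T)$ rounds, the next greedy question exceeds every other question in expected reward by a fixed positive gap. Regret $o(T)$ forces subroutine $i$ to select it in all but $o(T)$ rounds.

The limiting expected loss per round is thus at least $(k-1)M/2$, while the best fixed sequence pays at most $5M+1$. $\square$

## 6 Open Problems

Our bounds match only up to constants. The constant in Theorem 2 is too large to improve the numerical guarantee at the size of the movie experiment in [1]. We do not know the best coefficient of $d$, or the smallest dimension at which the term $\ln(\rho r)$ becomes necessary. Theorem 2 also uses the independence of each target from the learner's current sequence. We do not know whether its factor can be achieved when the targets have balanced total frequencies but arrive in adversarial order.
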